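\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\convas}{\xrightarrow{\text{a.s.}}}
\newcommand{\convd}{\xrightarrow{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
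\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[A tridiagonal proof for GOTE contractions]{A tridiagonal proof of the phase transition for contractions of the Gaussian Orthogonal Tensor Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we give a short proof of the phase transition found by Mukherjee and Talukdar for the extreme eigenvalues of $\cG\cdot\bw^{\otimes(r-2)}$. Here $\cG$ is drawn from the Gaussian Orthogonal Tensor Ensemble of order $r\ge3$ and dimension $n\to\infty$, the order may grow with $n$, and $\bw$ is a deterministic unit vector. The contraction is orthogonally equivalent to a tridiagonal matrix with independent entries. The limits of its extreme eigenvalues then come from the AM--GM inequality when $r$ is fixed, and from a $2\times2$ matrix when $r\to\infty$.

The same matrix yields the semicircle law, the Gaussian edge fluctuations for $4\le r\ll n$, and the eigenvector overlaps for $r\ge4$. None of these proofs quotes a limit theorem for random matrices. The fluctuations at $r=3$ are reduced to the rank-one theorem of Bloemendal and Vir\'ag, which we do quote. We also remove two restrictions on the growth of $r$, and correct some constants and a centring in the original statements.
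\end{abstract}

\maketitle

\section{Introduction}
Consider real arrays $\mathcal T=(\mathcal T_{i_1\cdots i_r})$, with indices in $\{1,\dots,n\}$, that are unchanged when the indices are permuted. These are the symmetric tensors of order $r$ and dimension $n$. They form a Euclidean space under the norm $\|\mathcal T\|_{\mathrm F}^2=\sum \mathcal T_{i_1\cdots i_r}^2$. The \emph{Gaussian Orthogonal Tensor Ensemble} (GOTE) is the law on this space with density
\[
f(\cG)\propto\exp\Big(-\frac1{2r}\|\cG\|_{\mathrm F}^2\Big).
\]
Thus entries with different multisets of indices are independent centred Gaussians, and an entry whose indices have $N$ distinct orderings has variance $r/N$. For a deterministic unit vector $\bw\in\bbR^n$, the \emph{pure contraction} $M_n=\cG\cdot\bw^{\otimes(r-2)}$ is the symmetric matrix
\[
(M_n)_{ij}=\sum_{i_3,\dots,i_r}\cG_{iji_3\cdots i_r}w_{i_3}\cdots w_{i_r}.
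\]

Mukherjee and Talukdar \cite{MT} showed that $M_n$ undergoes a Baik--Ben Arous--P\'ech\'e transition in the order $r$: it has no outlying eigenvalue when $r=3$, and one on each side of the bulk when $r\ge4$ is fixed. They also determined the extreme eigenvalues when $r$ grows with $n$. Our purpose is to prove this theorem by elementary means.

\subsection{Preliminaries on random matrices}
For a symmetric $n\times n$ matrix $A$, we write $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ for the eigenvalues and $\mu_A=\frac1n\sum_i\delta_{\lambda_i(A)}$ for the empirical spectral distribution. The semicircle law $\nu_{\mathsf{sc}}$ has density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. Its odd moments vanish and its $2p$-th moment is $\frac1{p+1}\binom{2p}p$.

The case $r=2$ of the GOTE is the Gaussian Orthogonal Ensemble (GOE), whose entries have variance $2$ on the diagonal and $1$ off it. Its law is invariant under orthogonal conjugation. A $\chi_m$ variable is the length of a standard Gaussian vector in $\bbR^m$.

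\subsection{Related works}
The semicircle law for contractions of fixed order was obtained in \cite{GCC,AG}. The analysis in \cite{MT} begins with seven covariance identities, computed by multinomial sums, which identify $M_n$ in law with a random rank-two perturbation of a scaled GOE matrix. General theorems on spiked matrices are then applied: \cite{BGN} for the outliers and their eigenvectors, \cite{KY} for the fluctuations at fixed $r\ge4$, a theorem on diverging spikes for growing $r$, and the multi-spike theorem of \cite{BV2} for $r=3$.

The ingredients of our proof are all known. The orthogonal invariance of the GOTE is recorded in \cite{GCC}, and both \cite{GCC} and \cite{MT} discuss the example $\bw=\be_1$. Rotating to a pole is standard for spherical spin glasses \cite{ABC,Sub}. For $M_n$ it produces a GOE matrix with a border of larger variance.

The complex analogue of such bordered matrices was studied by Bassler, Forrester and Frankel \cite{BFF}, which is the closest precursor of this article. From an averaged secular equation they obtained the threshold and the outlier locations that appear below, noting that the same reasoning applies to the GOE. In the complex case they also showed that the critical edge is that of a rank-one spike.

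Tridiagonalisation of the GOE, and its use for the semicircle law, are due to Trotter \cite{Tro}; see also \cite{DE02}. It was applied to spiked models in \cite{BV1}, and limiting Jacobi matrices of spiked models appear in \cite{NR}. Dumitriu and Edelman \cite{DE05} derived Gaussian eigenvalue fluctuations, in a different limit, by perturbing a deterministic tridiagonal matrix. Our perturbation estimate is a standard one of Kato--Temple type \cite{Kato}.

\subsection{Our contributions}
We combine these ingredients so that both the covariance computation and, with one exception, the theory of spiked matrices become unnecessary.
\begin{itemize}\setlength{\itemsep}{4pt}
\item \textbf{The phase transition.} Theorem~\ref{thm:edge} is \cite[Theorem~2.3]{MT}, in all four regimes of $r$. Its proof, in Sections~\ref{sec:tri} and~\ref{sec:edge}, uses only linear algebra and Gaussian tail bounds.
\item \textbf{The bulk.} Theorem~\ref{thm:bulk} gives almost sure convergence for every sequence $r=r_n$. In \cite[Theorem~2.1]{MT} this requires $r\ll n^2/\log n$.
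\item \textbf{Fluctuations and overlaps.} Theorems~\ref{thm:fluct} and~\ref{thm:overlap} recover \cite[Theorems~2.5 and~2.6]{MT}, with the corrections in Remarks~\ref{rem:fluct} and~\ref{rem:overlap}. One test vector handles the whole range $4\le r\ll n$, including orders that grow no faster than $\log n$, which \cite{MT} leaves out. The exception mentioned above is the limit law at $r=3$, for which we quote the rank-one theorem of \cite{BV1}.
\end{itemize}
We do not treat the results of \cite{MT} on non-Gaussian tensors, directional spectral measures, linear statistics or mixed contractions.

\subsection{Notational conventions}
Limits are taken as $n\to\infty$, and $r$ and $\bw$ may depend on $n$. We write $f\ll g$ for $f/g\to0$, and $X_n=O_\bbP(c_n)$ when $X_n/c_n$ is tight. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Almost sure statements hold for any joint distribution of the tensors of different dimensions.

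\subsection{Organisation}
Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Appendix~\ref{sec:app} verifies some routine estimates for $\chi$ variables.

\section{Main results}\label{sec:main}

\subsection{Limiting spectral distribution}
\begin{theorem}[Bulk limit]\label{thm:bulk}
For any sequence $r=r_n\ge2$, the empirical spectral distribution of $\sqrt{(r-1)/n}\,M_n$ converges weakly to $\nu_{\mathsf{sc}}$, almost surely and in expectation.
\end{theorem}

\subsection{Edge eigenvalues: first order results}
For $r\ge3$, put
\[
\varpi_r=\frac1{\sqrt{r-1}}\Big(\sqrt{r-2}+\frac1{\sqrt{r-2}}\Big)=\sqrt{\frac{r-1}{r-2}}.
\]
This equals the bulk edge $2/\sqrt{r-1}$ of $n^{-1/2}M_n$ when $r=3$, and exceeds it when $r\ge4$. Also put
\[
a_n=\frac{\bw^\top M_n\bw}{\sqrt n}\sim\cN\Big(0,\frac rn\Big),\qquad \xi_n=\frac{a_n+\sqrt{a_n^2+4}}2 .
\]
Below, $\zeta$ is a standard Gaussian variable and $\zeta_\pm=\max\{\pm\zeta,0\}$.

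\begin{theorem}[The phase transition]\label{thm:edge}
If $r\ge3$ is fixed, then
\begin{equation}\label{eq:fixed}
n^{-1/2}\big(\lambda_1(M_n),\lambda_n(M_n)\big)\convas(\varpi_r,-\varpi_r).
\end{equation}
If $r\to\infty$ at any rate, then
\begin{equation}\label{eq:growing}
n^{-1/2}\big(\lambda_1(M_n),\lambda_n(M_n)\big)-(\xi_n,-1/\xi_n)\convas(0,0).
\end{equation}
In particular, the following hold.
\begin{enumerate}
\item[(i)] If $1\ll r\ll n$, then $n^{-1/2}(\lambda_1(M_n),\lambda_n(M_n))\to(1,-1)$ in probability, and almost surely when $r\ll n/\log n$.
\item[(ii)] If $r/n\to c\in(0,\infty)$, then $n^{-1/2}(\lambda_1(M_n),\lambda_n(M_n))\convd(\xi,-1/\xi)$, where $\xi=\frac12(\sqrt c\,\zeta+\sqrt{c\zeta^2+4})$.
\item[(iii)] If $r\gg n$, then $r^{-1/2}(\lambda_1(M_n),\lambda_n(M_n))\convd(\zeta_+,-\zeta_-)$.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{MT}, the display corresponding to (i) carries an almost sure arrow, while the sentence after it asserts almost sure convergence under the extra condition $r\ll n/\log n$. The condition cannot be dropped. Take independent tensors with $r=\lceil n/\log n\rceil$. Then $\sum_n\bbP(a_n>1)=\infty$, so almost surely $\xi_n>3/2$ infinitely often, and \eqref{eq:growing} rules out almost sure convergence.
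\end{remark}

\subsection{Edge eigenvalues: second order results}
\begin{definition}[Stochastic Airy operator]
Let $b$ be a standard Brownian motion. We denote by $\Lambda_0$ the lowest eigenvalue of $-\frac{d^2}{dx^2}+x+2b'_x$ on $L^2(\bbR_+)$ with the boundary condition $f'(0)=0$, as constructed in \cite[Section~2]{BV1}.
\end{definition}

\begin{theorem}[Edge fluctuations]\label{thm:fluct}
Let $X_n=\lambda_1(M_n)-\sqrt n\,\varpi_r$ and $Y_n=\lambda_n(M_n)+\sqrt n\,\varpi_r$.
\begin{enumerate}
\item[(i)] If $r=3$, then $\sqrt2\,n^{1/6}X_n\convd-\Lambda_0$ and $\sqrt2\,n^{1/6}Y_n\convd\Lambda_0$.
\item[(ii)] If $r\ge4$ is fixed, then
\[
(X_n,Y_n)\convd\cN_2\left(\mathbf 0,\ \frac{r-3}{4(r-2)}\begin{pmatrix}r+1&r-3\\ r-3&r+1\end{pmatrix}\right).
\]
\item[(iii)] If $1\ll r\ll n$, then $r^{-1/2}(X_n,Y_n)\convd(\zeta/2,\zeta/2)$. In this statement $\varpi_r$ may be replaced by $1$, or by $1/\varpi_r$, if and only if $r\gg n^{1/3}$.
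\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:fluct}
This differs from the printed \cite[Theorem~2.5]{MT} in three places. In (i), the factor $\sqrt2$, which moves the bulk edge to $2$, is omitted there. In (ii), the off-diagonal covariance is given there as $\frac{(r-3)(r^2-9)}{4(r-2)(r-1)}$, although the last covariance matrix in the proof there, once rescaled, simplifies to ours. In (iii), the centring there is $1/\varpi_r$ throughout $\log n\ll r\ll n$, which is correct only for $r\gg n^{1/3}$.
\end{remark}

\subsection{Eigenvector overlap}
Let $\bs_1,\bs_n$ be unit eigenvectors for $\lambda_1(M_n),\lambda_n(M_n)$, and let $\omega_i=|\bw^\top\bs_i|$.

\begin{theorem}[Overlap with the contraction direction]\label{thm:overlap}
If $r\ge4$ is fixed, then $\omega_1^2$ and $\omega_n^2$ converge in probability to $\frac{r-3}{2(r-2)}$. If $r\to\infty$ at any rate, then
\[
(\omega_1,\omega_n)-\frac{(\xi_n,1)}{\sqrt{1+\xi_n^2}}\convas(0,0).
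\]
\end{theorem}

\begin{remark}\label{rem:overlap}
Hence both overlaps tend in probability to $1/\sqrt2$ when $1\ll r\ll n$. They tend in law to $(\xi,1)/\sqrt{1+\xi^2}$ when $r/n\to c$. When $r\gg n$, the larger tends to $1$ and the smaller to $0$, in probability.

The other quantities in \cite[Theorem~2.6]{MT} are functions of these two. The squared distance from $\bw$ to the span of $\bs_1,\bs_n$ is $1-\omega_1^2-\omega_n^2$. The overlaps of $\bw$ with $(\bs_1\pm\bs_n)/\sqrt2$ are $|\omega_1\pm\omega_n|/\sqrt2$, in some order. For $r/n\to c$, the ordered limits printed in \cite{MT} need $|\zeta|$ in place of $\zeta$, and the limit of the ordered pair of overlaps has a superfluous factor $1/\sqrt2$.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}
We use the parameter $\theta=(r-1)^{-1/2}$ and, for $r\ge3$, the parameters $q=(r-2)^{-1/2}$ and $\varpi=\varpi_r$. They satisfy
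\begin{equation}\label{eq:param}
\varpi=\theta(q+q^{-1}),\qquad \theta\varpi=q,\qquad \varpi^2=1+q^2 .
\end{equation}

\subsection{The tridiagonal structure of pure contractions}\label{sec:tri}
\begin{lemma}\label{lem:tri}
There is a random orthogonal matrix $O$ with $O\be_1=\bw$ such that
\[
J:=\frac{O^\top M_nO}{\sqrt n}=\frac1{\sqrt n}
\begin{pmatrix}
\sqrt r\,\zeta_1&\chi_{n-1}&&&\\
\chi_{n-1}&\sqrt2\theta\zeta_2&\theta\chi_{n-2}&&\\
&\theta\chi_{n-2}&\sqrt2\theta\zeta_3&\ddots&\\
&&\ddots&\ddots&\theta\chi_1\\
&&&\theta\chi_1&\sqrt2\theta\zeta_n
\end{pmatrix},
\]
where the $\zeta_k$ are standard Gaussian and all the variables $\zeta_k,\chi_m$ are independent.
\end{lemma}

\begin{proof}
Fix an orthogonal matrix $Q$ with $Q\be_1=\bw$, and set
\[
\cG'_{i_1\cdots i_r}=\la\cG,Q\be_{i_1}\otimes\dots\otimes Q\be_{i_r}\ra_{\mathrm F}.
\]
The map $\cG\mapsto\cG'$ is a linear isometry of the space of symmetric tensors, so $\cG'$ is again a GOTE tensor. Moreover $(Q^\top M_nQ)_{ij}=\cG'_{ij1\cdots1}$.

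The multisets $\{i,j,1,\dots,1\}$ with $i\le j$ are distinct. They have $1$, $r$, $\binom r2$ or $r(r-1)$ orderings according as $i=j=1$, $1=i<j$, $1<i=j$ or $1<i<j$. Therefore
\[
Q^\top M_nQ=\begin{pmatrix}\sqrt r\,\zeta_1&\bg^\top\\ \bg&\theta Z\end{pmatrix},
\]
where $\zeta_1\in\bbR$ and $\bg\in\bbR^{n-1}$ are standard Gaussian, $Z$ is a GOE matrix, and the three are independent.

Now apply to the last $n-1$ coordinates an orthogonal map, depending only on $\bg$, that sends $\bg$ to $(\|\bg\|,0,\dots,0)$. The conjugated $Z$ is again a GOE matrix independent of $(\zeta_1,\bg)$. Repeat this step with its first column, and so on. No step moves $\be_1$.
\end{proof}

Note that $J_{11}=a_n$. When convenient we pad $J$ with zeros and let it act on $\ell^2(\mathbb N)$. Accordingly, we set $\zeta_k=0$ for $k>n$ and $\chi_m=0$ for $m\le0$. We need the following standard estimates, which are checked in Appendix~\ref{sec:app}.

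\begin{lemma}\label{lem:chi}
\textup{(i)} Almost surely, $\max_{k}|\zeta_k|+\max_{1\le m<n}|\chi_m-\sqrt m|=O(\sqrt{\log n})$.

\textup{(ii)} Let $\eta_k=\chi_{n-k}-\sqrt n$. Then $\bbE\eta_k^2\le k+2$ for all $k\ge1$, and $\eta_k\convd\cN(0,\frac12)$ for each fixed $k$.
\end{lemma}

Let $J'$ be $J$ with its first row and column deleted. By Lemma~\ref{lem:chi}(i), almost surely and uniformly in $k\ge2$,
\begin{equation}\label{eq:entries}
J_{12}=1+o(1),\qquad \theta^{-1}J_{kk}=o(1),\qquad \theta^{-1}J_{k,k+1}=\sqrt{(1-k/n)_+}+o(1).
\end{equation}
The norm of a symmetric matrix is at most its largest absolute row sum, so almost surely
\begin{equation}\label{eq:minor}
\|J'\|\le(2+o(1))\,\theta .
\end{equation}
The error terms in \eqref{eq:entries} and \eqref{eq:minor} do not involve $r$.

Finally, let $S=\diag(1,-1,1,\dots)$ and $J^-=-SJS$. This is $J$ with every $\zeta_k$ replaced by $-\zeta_k$, so it has the same law as $J$, and
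\begin{equation}\label{eq:flip}
\lambda_n(J)=-\lambda_1(J^-).
\end{equation}
The corresponding eigenvectors agree up to the signs of their coordinates. It will therefore suffice to study the top of the spectrum.

\subsection{Proof of Theorem~\ref{thm:bulk}}
Fix $p$. A diagonal entry of $(J'/\theta)^p$ is a sum over closed walks of length $p$ with steps $0,\pm1$. By \eqref{eq:entries}, the walks with a zero step contribute $o(1)$, and for odd $p$ there are no others. For even $p$, the entry at site $k$ is $\binom p{p/2}(1-k/n)^{p/2}+o(1)$ uniformly, apart from $O(p)$ bounded entries near the two ends. Hence, almost surely, the odd moments of $\mu_{J'/\theta}$ tend to $0$ and the even ones tend to
\[
\binom p{p/2}\int_0^1(1-t)^{p/2}\,dt=\frac1{p/2+1}\binom p{p/2}.
\]
Thus $\mu_{J'/\theta}\to\nu_{\mathsf{sc}}$ weakly. By Cauchy interlacing, the distribution functions of $\mu_{J/\theta}$ and $\mu_{J'/\theta}$ differ by $O(1/n)$. Convergence in expectation follows by bounded convergence. \qed

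\subsection{Proof of Theorem~\ref{thm:edge}}\label{sec:edge}
Let $L$ be the symmetric tridiagonal operator on $\ell^2(\mathbb N)$ with zero diagonal and off-diagonal entries $1,\theta,\theta,\dots$. For fixed $r$, it is the entrywise limit of $J$. When $r\ge4$, the identities \eqref{eq:param} show that
\begin{equation}\label{eq:v}
\bv=\sqrt{\frac{1-q^2}2}\,\big(1,\ \varpi,\ \varpi q,\ \varpi q^2,\ \dots\big)
\quad\text{satisfies}\quad \|\bv\|=1,\quad L\bv=\varpi\bv .
\end{equation}

\begin{lemma}\label{lem:L}
For every $r\ge3$, we have $\sup_{\|\bx\|=1}\la\bx,L\bx\ra=\varpi$.
\end{lemma}

\begin{proof}
Since $\theta q^{-1}=\varpi^{-1}$, the AM--GM inequality gives
\[
2x_1x_2\le\varpi x_1^2+\theta q^{-1}x_2^2,\qquad
2\theta x_kx_{k+1}\le\theta q\,x_k^2+\theta q^{-1}x_{k+1}^2\quad(k\ge2).
\]
Summing these, we get $\la\bx,L\bx\ra\le\varpi\|\bx\|^2$. For $r\ge4$, equality holds at $\bv$. For $r=3$, the unit vectors $m^{-1/2}(\be_2+\dots+\be_{m+1})$ give the values $2\theta(1-1/m)$, which tend to $2\theta=\varpi$.
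\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Suppose first that $r$ is fixed. By \eqref{eq:entries} and Lemma~\ref{lem:chi}(i), almost surely $|J_{ij}|\le L_{ij}+o(1)$ uniformly on the three central diagonals. So, uniformly over unit vectors $\bx$,
\[
\la\bx,J\bx\ra\le\sum_{i,j}L_{ij}|x_i||x_j|+o(1)\le\varpi+o(1).
\]
On the other hand, $\la\bx,J\bx\ra\to\la\bx,L\bx\ra$ for every finitely supported $\bx$. Such vectors are dense, so $\liminf\lambda_1(J)\ge\varpi$ by Lemma~\ref{lem:L}. Thus $\lambda_1(J)\to\varpi$ almost surely. The same argument applies to $J^-$, and \eqref{eq:flip} gives \eqref{eq:fixed}.

Now suppose that $r\to\infty$, so that $\theta\to0$. Let
\[
P=\begin{pmatrix}a_n&1\\1&0\end{pmatrix}\oplus0 .
\]
By \eqref{eq:entries} and \eqref{eq:minor},
\begin{equation}\label{eq:P}
\|J-P\|\le|J_{12}-1|+\|J'\|\convas0 .
\end{equation}
The extreme eigenvalues of $P$ are $\frac12(a_n\pm\sqrt{a_n^2+4})$, that is, $\xi_n$ and $-1/\xi_n$. Weyl's inequality gives \eqref{eq:growing}.

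It remains to substitute $a_n=\sqrt{r/n}\,\zeta_1$. If $r\ll n$, then $a_n\to0$ in probability. By Lemma~\ref{lem:chi}(i), this holds almost surely when $r\ll n/\log n$. If $r/n\to c$, then $a_n\convd\sqrt c\,\zeta$. If $r\gg n$, then the two eigenvalues of $P$, multiplied by $\sqrt{n/r}$, are
\[
\tfrac12\Big(\zeta_1\pm\sqrt{\zeta_1^2+4n/r}\Big)=\tfrac12\big(\zeta_1\pm|\zeta_1|\big)+o(1).
\]
This proves (i)--(iii).
\end{proof}

\begin{remark}
The threshold has a geometric meaning. Join $r-1$ half-lines at a common vertex. The adjacency operator of this graph, restricted to radial functions, is $L/\theta$. For $r=3$ the graph is $\mathbb Z$, of norm $2$. Branching begins at $r=4$, and $\varpi/\theta=(r-1)/\sqrt{r-2}$ is the known bound on the spectral radius of starlike trees with $r-1$ branches \cite{LG}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:fluct}}
For $r\ge4$, we use the vector $\bv$ of \eqref{eq:v} as an approximate eigenvector of $J$. Put $E=J-L$. The tridiagonal operator $\sqrt n\,E$ has diagonal $\sqrt r\zeta_1,\sqrt2\theta\zeta_2,\sqrt2\theta\zeta_3,\dots$ and off-diagonal $\eta_1,\theta\eta_2,\theta\eta_3,\dots$.

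\begin{lemma}\label{lem:pert}
Suppose that $4\le r\ll n$. Let $\bu$ be a unit eigenvector for $\lambda_1(J)$, and write $\bv=\gamma\bu+\by$ with $\by\perp\bu$. Then
\[
\|\by\|=O_\bbP\big(\sqrt{r/n}\big),\qquad \lambda_1(J)=\varpi+\la\bv,E\bv\ra+O_\bbP(r/n).
\]
\end{lemma}

\begin{proof}
Since $q^2\le\frac12$, we have $v_k^2\le2^{1-k}$ for all $k$. Each coordinate of $E\bv$ has at most three terms, so Lemma~\ref{lem:chi}(ii) gives
\[
\bbE\|E\bv\|^2=O\Big(\frac1n\Big(r+\sum_{k\ge1}(k+2)2^{-k}\Big)\Big)=O(r/n).
\]
Next, $\varpi-2\theta=(1-q)^2/\varpi>\frac1{15}$ for all $r\ge4$. By interlacing and \eqref{eq:minor}, almost surely for large $n$,
\[
\max\{\lambda_2(J),0\}\le\|J'\|\le\varpi-\tfrac1{20}.
\]
Hence $\la\by,(J-\varpi)\by\ra\le-\frac1{20}\|\by\|^2$. Now consider the identity
\[
E\bv=(J-\varpi)\bv=\gamma(\lambda_1(J)-\varpi)\bu+(J-\varpi)\by .
\]
Its inner product with $\by$ gives $\|\by\|\le20\|E\bv\|$, which is the first claim. Its inner product with $\gamma\bu=\bv-\by$ gives
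\[
(1-\|\by\|^2)(\lambda_1(J)-\varpi)=\la\bv,E\bv\ra-\la\by,E\bv\ra .
\]
Both $\|\by\|$ and $\|E\bv\|$ are $O_\bbP(\sqrt{r/n})$, and $r/n\to0$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluct}(ii) and (iii)]
We have $\sqrt n\la\bv,E\bv\ra=A_n+B_n$, where
\[
A_n=\sqrt r\,v_1^2\zeta_1+\sqrt2\theta\sum_{k\ge2}v_k^2\zeta_k,\qquad
B_n=2v_1v_2\eta_1+2\theta\sum_{k\ge2}v_kv_{k+1}\eta_k
\]
are independent. Passing from $J$ to $J^-$ changes the sign of $A_n$ and leaves $B_n$ unchanged. So Lemma~\ref{lem:pert} and \eqref{eq:flip} give
\begin{equation}\label{eq:AB}
(X_n,Y_n)=(A_n+B_n,\ A_n-B_n)+O_\bbP(r/\sqrt n).
\end{equation}

Let $r$ be fixed. By Lemma~\ref{lem:chi}(ii) and the bound $v_k^2\le2^{1-k}$, the tails of both series are small in $L^2$, uniformly in $n$. We may therefore pass to the limit term by term. This gives $(A_n,B_n)\convd(A,B)$, a pair of independent centred Gaussians. Using $v_1^2=\frac{r-3}{2(r-2)}$ and $\frac{\theta^2\varpi^4}{1-q^4}=\frac1{r-3}$, we find
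\begin{align*}
\Var A&=v_1^4\Big(r+\frac{2\theta^2\varpi^4}{1-q^4}\Big)=\frac{(r-1)(r-3)}{4(r-2)},\\
\Var B&=2v_1^4\Big(\varpi^2+\frac{\theta^2\varpi^4q^2}{1-q^4}\Big)=\frac{r-3}{2(r-2)} .
\end{align*}
The limit of \eqref{eq:AB} has variances $\Var A+\Var B$ and covariance $\Var A-\Var B$. This is (ii).

If $1\ll r\ll n$, the same bounds give $A_n=\sqrt r\,v_1^2\zeta_1+O_\bbP(1)$ and $B_n=O_\bbP(1)$, while $v_1^2\to\frac12$. Dividing \eqref{eq:AB} by $\sqrt r$ gives the limit in (iii). Finally, $\varpi-1$ and $\varpi-\varpi^{-1}$ are both of exact order $1/r$. Either change of centring thus causes a deterministic shift of exact order $\sqrt{n/r^3}$, which tends to $0$ precisely when $r\gg n^{1/3}$.
\end{proof}

For $r=3$ we use the following result. Let $T(s)$ be the symmetric tridiagonal matrix with diagonal $\sqrt2\zeta_1+s,\sqrt2\zeta_2,\dots,\sqrt2\zeta_n$ and off-diagonal $\chi_{n-1},\dots,\chi_1$.

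\begin{proposition}[Theorem~1.5 of \cite{BV1}, with $\beta=1$ and $w=0$]\label{prop:BV}
If $s_n$ is deterministic and $s_n=\sqrt n+o(n^{1/6})$, then $n^{1/6}\big(\lambda_1(T(s_n))-2\sqrt n\big)\convd-\Lambda_0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:fluct}(i)]
Let $K=\sqrt{2n}\,J$, so that $\lambda_1(K)-2\sqrt n=\sqrt2X_n$. The matrix $K$ agrees with $T(0)$ except that $K_{11}=\sqrt6\,\zeta_1$ and $K_{12}=K_{21}=\sqrt2\,\chi_{n-1}$. Fix a continuity point $t$ of the distribution function of $-\Lambda_0$, and let $x=2\sqrt n+tn^{-1/6}$. With $D=\diag(2^{-1/2},1,\dots,1)$, a comparison of entries shows that
\[
D(xI-K)D=xI-T(s),\qquad s=\frac x2+\big(\sqrt{3/2}-\sqrt2\big)\zeta_1 .
\]
Congruence preserves positive semi-definiteness, so $\lambda_1(K)\le x$ if and only if $\lambda_1(T(s))\le x$. Now $\lambda_1(T(s))$ is non-decreasing in $s$, and $|s-\sqrt n|\le\log n$ with probability tending to $1$. Hence
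\begin{align*}
\bbP\big(\lambda_1(T(\sqrt n+\log n))\le x\big)-o(1)&\le\bbP\big(\lambda_1(K)\le x\big)\\
&\le\bbP\big(\lambda_1(T(\sqrt n-\log n))\le x\big)+o(1).
\end{align*}
By Proposition~\ref{prop:BV}, both bounds tend to $\bbP(-\Lambda_0\le t)$. This proves the claim for $X_n$. By \eqref{eq:flip}, $Y_n$ has the law of $-X_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overlap}}
Since $O\be_1=\bw$, each overlap equals $|u_1|$, where $\bu$ is the corresponding unit eigenvector of $J$. For fixed $r\ge4$, Lemma~\ref{lem:pert} applied to $J$ and to $J^-$ gives $u_1^2\to v_1^2=\frac{r-3}{2(r-2)}$ in probability at both edges.

Let $r\to\infty$, and let $J\bu=\lambda\bu$ with $\|\bu\|=1$. Write $|u_1|=\sin\phi$ with $\phi\in[0,\pi/2]$, so that $(u_2,\dots,u_n)$ has length $\cos\phi$. The last $n-1$ coordinates of $\lambda\bu=P\bu+(J-P)\bu$ give
\[
\|J-P\|\ge\big||\lambda|\cos\phi-\sin\phi\big|=\sqrt{1+\lambda^2}\,\big|\sin(\phi-\arctan|\lambda|)\big| .
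\]
By \eqref{eq:P}, almost surely $\phi=\arctan|\lambda|+o(1)$, and so $|u_1|=|\lambda|/\sqrt{1+\lambda^2}+o(1)$. This function of $\lambda$ is Lipschitz, and substituting \eqref{eq:growing} finishes the proof. \qed

\appendix
\section{Proof of the supporting lemma}\label{sec:app}
\begin{proof}[Proof of Lemma~\ref{lem:chi}]
(i) A $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\bbP(|F-\bbE F|>t)\le2e^{-t^2/2}$; see \cite[Theorem~5.6]{BLM}. This applies to each $\zeta_k$ and each $\chi_m$. Integrating gives $\Var\chi_m\le4$, and since $\bbE\chi_m^2=m$, we get $|\bbE\chi_m-\sqrt m|\le2$. Take $t=3\sqrt{\log n}$. A union bound over the fewer than $2n$ variables gives a failure probability of at most $4n^{-7/2}$, and the Borel--Cantelli lemma applies.

(ii) For $k\ge n$, we have $\eta_k^2=n\le k$. For $k<n$, write
\[
\eta_k=\frac{\chi_{n-k}^2-n}{\chi_{n-k}+\sqrt n}.
\]
The denominator is at least $\sqrt n$, so $\bbE\eta_k^2\le(2(n-k)+k^2)/n\le k+2$. For fixed $k$, divide the numerator and the denominator by $\sqrt n$. The former then tends in law to $\cN(0,2)$ by the central limit theorem, and the latter tends to $2$ in probability.
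\end{proof}

\end{document}
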